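\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\vH}{\bm{\mathcal{H}}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\T}{{\rm T}}
\newcommand{\od}{\overline{\delta}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{Dead-Zones in Passivity-Based Native Space Observers: Exact Widths and Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a dead-zone keeps a passivity-based adaptive observer bounded. The error model is strictly positive real, the uncertainty lies in a vector-valued native space with a smooth, bounded, nondegenerate diagonal kernel, and the adaptive law has no leakage, parameter projection, or regressor filter. For the standard continuous dead-zone on the measured output error, we give a necessary and sufficient condition for boundedness. It yields the exact smallest width under bounds on the amplitude and rate of the noise. When the condition fails, a bounded input, an admissible noise, and a suitable initial estimate make both the function estimate and the observation error unbounded. This can happen without noise, for an observer that converges once the dead-zone is removed. If only the noise amplitude is constrained, divergence occurs at every width, also for a broad class of dead-zones with memory and for Lipschitz dead-zones switched by the true state error.
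\end{abstract}

\section{Introduction}
This paper asks whether the dead-zone of a passivity-based adaptive observer can be driven by what is actually measured. The question comes from the native space observer of Niu et al.\ \cite{niu}. That observer adapts in the direction of the noisy output error, but it starts and stops adapting according to the norm of the \emph{state} error, which an observer does not know. The obvious remedy is to put the dead-zone on the output error.

We show that strict positive realness does not justify this remedy. For a single output, write the inverse of the error transfer function as a positive multiple of $s-F-\widehat H(s)$, where $\widehat H$ is strictly proper and has impulse response $H$. Under the standing assumptions of Sections \ref{sec_notation} and \ref{sec_problem}, the observer with the standard continuous dead-zone of width $d$ is bounded if and only if
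\begin{align}
d\,\big(-F-\|H\|_{L^1}\big)\ge\beta. \label{eq_intro}
\end{align}
Here $\beta$ is a noise level that vanishes in the noise-free case and is at least the bound on the noise \emph{rate}. Theorem \ref{th_exact} gives the multi-output criterion. Theorem \ref{th_noise} shows that, if only the noise amplitude is constrained, divergence persists for dead-zones with memory (in the sense of Definition \ref{def_gate}) and for the smoothed state-driven dead-zone of \cite{niu}. In particular, Theorem 2 of \cite{niu} needs additional hypotheses.

Dead-zones are a classical remedy for parameter drift \cite{peterson,ioannou}. The guarantees known to us are sufficient conditions, mainly of two kinds. The first uses filtered regressors and an augmented or normalized error \cite{peterson,ioannou}; see \cite{nikiforov} for augmented errors in observers. The second places the dead-zone on a Lyapunov function of an exactly measured error \cite{boffi,dads}. Noise-induced instability of unmodified laws is also classical \cite{rohrs}, and Tsakalis \cite{tsakalis} constructs bursts for a wide class of insufficiently excited estimators. We know of no earlier necessary and sufficient condition for the law studied here, and of no earlier proof of divergence at every width.

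Three ingredients have antecedents. For $\beta=0$, \eqref{eq_intro} is the $L^1$ condition on Zames--Falb multipliers \cite{zames}, so its sufficiency in the scalar noise-free case is in substance their positivity lemma. Our multi-output sufficiency proof uses the splitting behind Ouhabaz's criterion for invariance of convex sets \cite{ouhabaz}. Necessity is a converse passivity statement. General converses \cite{khong} may destabilize a system with any passive feedback, whereas here the feedback must be the given adaptive law, generated by the plant under a bounded input. Constructing that input is the main step.

Section \ref{sec_notation} fixes notation and Section \ref{sec_problem} states the problem. Section \ref{sec_div} proves the divergence results. Section \ref{sec_impl} gives the exact criterion and its finite-dimensional form. Section \ref{sec_ex} treats two examples, and Section \ref{sec_con} concludes.

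\section{Notation on Vector-Valued Native Spaces}\label{sec_notation}
Let $\sH$ be the native space of a scalar kernel $\knl$ on $\RR^m$, let $\Phi(y)\triangleq\knl(y,\cdot)$, and let $\vH\triangleq\sH^m$. We identify $g\in\vH$ with the operator $h\mapsto(\langle g_i,h\rangle_{\sH})_{i=1}^m$ from $\sH$ to $\RR^m$. Then $g(y)=g\Phi(y)$, and the adjoint of evaluation at $y$ maps $p\in\RR^m$ to $p\,\Phi(y)^*$. The matrix $gg^*$ is the Gram matrix of the components of $g$, so $\|g\|_{\vH}^2=\tr(gg^*)$. We write $|\cdot|$ for the Euclidean norm and $*$ for convolution on $[0,\infty)$.

\begin{assumption}\label{as_kernel}
The map $\Phi:\RR^m\to\sH$ is bounded and continuously differentiable, and $\Phi(0),\partial_1\Phi(0),\dots,\partial_m\Phi(0)$ are linearly independent.
\end{assumption}

The last condition says that functions in $\sH$ can have any value and any gradient at the origin. Gaussian kernels qualify, as do Sobolev--Mat\'ern kernels of Sobolev order greater than $m/2+1$. The space $\sH$ may be finite-dimensional.

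\section{Problem Statement}\label{sec_problem}
As in \cite{niu}, consider the plant
\begin{align}
\dot x=Ax+B\big(u+f(y)\big),\qquad y=Cx+\delta, \label{eq_plant}
\end{align}
where $x\in\RR^n$, $y\in\RR^m$, the input $u$ is bounded and continuous, and $f\in\vH$ is unknown. The \emph{noise} belongs to
\begin{align*}
\DD\triangleq\{\delta\in C^1:\ |\delta(t)|\le\od,\ |\dot\delta(t)|\le\od_1\text{ for all }t\},
\end{align*}
where either $\od=\od_1=0$, or $0<\od<\infty$ and $0<\od_1\le\infty$. Let $\DD_c\triangleq\DD\cap C_c^\infty(0,\infty)$. The \emph{observer} is
\begin{subequations}\label{eq_obs}
\begin{align}
\dot{\hat x}&=A\hat x+L\nu+B\big(u+\hat f(y)\big),\\
\partial_t\hat f&=\Gamma\psi\,\Phi(y)^*,
\end{align}
\end{subequations}
where $\nu\triangleq y-C\hat x$ is the \emph{innovation}, $\Gamma=\Gamma^\T\succ0$, and $\psi$ is the output of a dead-zone. The unmodified law has $\psi=\nu$. Let $A_e\triangleq A-LC$.

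\begin{assumption}\label{as_spr}
The matrix $B$ has full column rank, and there exist $P\succ0$ and $\epsilon>0$ such that $A_e^\T P+PA_e\preceq-\epsilon P$ and $PB=C^\T$.
\end{assumption}

Assumptions \ref{as_kernel} and \ref{as_spr} are in force throughout.

\subsection{Error Dynamics}
Define $e\triangleq x-\hat x$, $g\triangleq f-\hat f$, $v\triangleq g\Phi(y)$, $p\triangleq\Gamma\psi$, and $S\triangleq gg^*$. Then
\begin{align}
\dot e&=A_ee+Bv-L\delta,& \nu&=Ce+\delta, \label{eq_e}\\
\dot g&=-p\,\Phi(y)^*,& \dot S&=-pv^\T-vp^\T. \label{eq_g}
\end{align}
Since $CB=B^\T PB\succ0$, we may set $K\triangleq(CB)^{-1}$. Let the columns of $R$ be a $P$-orthonormal basis of $\ker C$, and put $W\triangleq R^\T P$, $Z\triangleq WAR$, and $\eta\triangleq We$. Then $WB=0$, $Z+Z^\T\preceq-\epsilon I$, and
\begin{align*}
e=BKCe+R\eta,\qquad P=C^\T KC+W^\T W.
\end{align*}
Define
\begin{align*}
F&\triangleq CA_eBK,& H(t)&\triangleq CAR\exp(Zt)WA_eBK,\\
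F_0&\triangleq CABK,& H_0(t)&\triangleq CAR\exp(Zt)WABK,
\end{align*}
with $H=H_0=0$ if $n=m$. Using $A_eBK+L=ABK$, we obtain from \eqref{eq_e}
\begin{align}
\dot\eta&=Z\eta+WA_eBK\nu-WABK\delta, \label{eq_eta}\\
\dot\nu&=F\nu+H*\nu+CBv+w+\vartheta, \label{eq_nu}
\end{align}
where $\vartheta(t)\triangleq CAR\exp(Zt)\eta(0)$ and
\begin{align*}
w\triangleq\dot\delta-F_0\delta-H_0*\delta.
\end{align*}
Thus the inverse of $C(sI-A_e)^{-1}B$ is $K(sI-F-\widehat H(s))$, where $\widehat H$ is the Laplace transform of $H$. Moreover, given $\delta\in\DD_c$, any smooth $\nu$ that vanishes near $t=0$ is produced from $e(0)=0$ by the input
\begin{align}
v=K(\dot\nu-F\nu-H*\nu-w). \label{eq_inv}
\end{align}

\subsection{Dead-Zones}
A \emph{probe} is a pair $(v,\delta)\in C_c^\infty(0,\infty)\times\DD_c$, regarded as a free input of \eqref{eq_e}.

\begin{defn}\label{def_gate}
A \emph{gate} is a finite-dimensional system
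\begin{align*}
\dot q=\alpha(q,\nu),\qquad \psi=\Psi(q,\nu,e),
\end{align*}
where $q$ may be absent, $\alpha$ and $\Psi$ are locally Lipschitz, the $q$-equation is input-to-state stable (ISS), and $\Psi$ vanishes near the origin. Its \emph{response} to a probe is the signal $\psi$ obtained from $(e(0),q(0))=0$. We require that opposite probes have opposite responses, and that the integrals $\int_0^\infty\psi\,dt$ of the responses span $\RR^m$.
\end{defn}

The cascade with state $\chi\triangleq(e,q)$ and input $(v,\delta)$ is ISS, so responses have compact support. Two families of gates are central.

A \emph{radial gate of width $d>0$} is
\begin{align}
\psi=\rho(|\nu|)\,\nu/|\nu|, \label{eq_radial}
\end{align}
where the \emph{profile} $\rho\ge0$ is convex, vanishes exactly on $[0,d]$, and is a polynomial on some half-line. The standard continuous dead-zone has $\rho(r)=(r-d)_+$. The smoothing of \cite{niu} gives $\rho(r)=r\sigma_0(r)$, where $\sigma_0(r)\triangleq\int_0^r\min\{1,(s-d)_+/\varepsilon\}\,ds$ is the primitive of the derivative specified there.

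A \emph{state gate} is $\psi=\sigma(e)\nu$, where $\sigma\ge0$ is even, locally Lipschitz, zero near the origin, and positive outside a bounded set. The smoothed law of \cite{niu} has $\sigma(e)=\sigma_0(|e|)$. Dead-zones on $e^\T Pe$ are also included.

Both families satisfy the spanning condition. Indeed, let $\delta=0$ and $\nu=\varphi\xi$, where $|\xi|=1$ and $\varphi\ge0$ is a large bump function. Then $\int\psi\,dt$ is a positive multiple of $\xi$. The input \eqref{eq_inv} decays exponentially, so cutting it off late enough gives a probe with the same response. The same argument covers gates with memory, such as \eqref{eq_radial} applied to a first-order low-pass filtering of $\nu$.

\begin{defn}\label{def_div}
The observer is \emph{bounded} if, for all $f$, $u$, $\delta\in\DD$, and initial conditions, the solution is global and $e$ and $\hat f$ are bounded.

The observer \emph{diverges} if, for every $f$, there exist $\hat f(0)$, a bounded continuous $u$, and a smooth $\delta\in\DD$ with bounded derivative such that the solution with $x(0)=\hat x(0)=0$ and $q(0)=0$ is global, $x$ is bounded, and
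\begin{align*}
\|\hat f(t)\|_{\vH}\asymp\sqrt t\ \text{ as }t\to\infty,\qquad\limsup_{t\to\infty}|e(t)|=\infty.
\end{align*}
\end{defn}

\section{Divergence of the Distributed Parameter Observer}\label{sec_div}
\subsection{A Converse Passivity Theorem}
In the closed loop, $v$ is not a free input. It is the value at $y(t)$ of a function that the adaptive law keeps changing. The next result shows that a bounded plant input can nevertheless exploit any failure of passivity indefinitely.

\begin{theorem}\label{th_conv}
Consider \eqref{eq_plant} and \eqref{eq_obs} with any gate. If the observer does not diverge, then there is a nonzero $Q=Q^\T\succeq0$ such that, from $\chi(0)=0$,
\begin{align}
\int_0^T\psi^\T\Gamma Qv\,dt\ge0 \label{eq_pass}
\end{align}
for all $T>0$, all $\delta\in\DD_c$, and all smooth $v$ vanishing near $t=0$.
\end{theorem}

\begin{proof}
We assume that no such $Q$ exists and construct a divergent solution.

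\emph{Step 1: Separation.} Associate with each probe
\begin{align*}
M\triangleq-\int_0^\infty(pv^\T+vp^\T)\,dt,\qquad b\triangleq\int_0^\infty p\,dt.
\end{align*}
Suppose that the convex cone generated by the matrices $M$ contains no positive-definite matrix. Separating it from the open positive-definite cone gives a nonzero $Q\succeq0$ with $\tr(QM)\le0$ for all probes. This is \eqref{eq_pass} for probes and $T=\infty$. For general $v$ and finite $T$, cut $v$ off smoothly on $[T,T+h]$. The integrand is uniformly bounded on that interval and vanishes afterward, so $h\to0$ gives \eqref{eq_pass}. This contradicts our assumption. Hence some positive combination of the matrices $M$ is positive-definite. Its coefficients can be taken rational, and then integer.

\emph{Step 2: A finite library.} The pair $(M,b)$ of a fixed probe changes arbitrarily little if the probe starts from a sufficiently small $\chi(0)$. Indeed, by ISS, $\psi$ vanishes after a time that is uniform over $|\chi(0)|\le1$, and continuous dependence applies until that time. Concatenating probes with long pauses therefore shows that the closure $\mathcal S$ of the set of pairs $(M,b)$ is closed under addition. It is also invariant under $b\mapsto-b$.

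By Step 1, it follows that $\mathcal S$ contains a pair $(M_*,0)$ with $M_*\succ0$. Choose $(M_i,b_i)\in\mathcal S$ such that $b_1,\dots,b_m$ is a basis. For a large integer $j$, the pairs $(M_i+jM_*,\pm b_i)\in\mathcal S$ have positive-definite first components. Approximating them, we obtain $2m$ \emph{library probes} and constants $c_0,r_0,T_0>0$ with the following properties, valid from every $|\chi(0)|\le r_0$:
\begin{itemize}
\item Each library probe and the resulting $\psi$ are supported in $[0,T_0)$, $|\chi(T_0)|\le r_0$, and $M\succeq c_0I$.
\item For each $a\in\RR^m$, some library probe, depending only on $a$, satisfies $a^\T b\ge c_0|a|$.
\end{itemize}

For each $k\ge1$, choose also a probe with $\delta=0$, the \emph{$k$th burst}, that from every $|\chi(0)|\le r_0$ makes $|e|\ge k$ at some time. It exists because \eqref{eq_e} is linear and $B\ne0$. Give it a duration $T_k\ge1$ that contains this time and its support, and is so long that $|\chi(T_k)|\le r_0$. Let $C_k\ge T_k$ bound $|v|$, $|\dot v|$, and $|p|$ during this burst, uniformly over $|\chi(0)|\le r_0$.

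\emph{Step 3: The schedule.} Let $\Phi_0\triangleq\Phi(0)$ and $k_0\triangleq\|\Phi_0\|^2$, and write $\Phi'(0)=D+\Phi_0l^\T$ with $D^*\Phi_0=0$. By Assumption \ref{as_kernel}, $k_0>0$ and $D:\RR^m\to\sH$ is injective. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\Phi_0$ and the range of $D$. Put $a\triangleq g\Phi_0$. Then
\begin{align}
S=\frac{aa^\T}{k_0}+gD(D^*D)^{-1}(gD)^\T+g\Pi g^*. \label{eq_split}
\end{align}

Shift the initial time to a large number $\tau$. Below, $c$ denotes constants independent of $t$ and $\tau$. Start from
\begin{align*}
\chi(\tau)=0,\qquad g(\tau)=\sqrt\tau\,(D^*D)^{-1/2}D^*,
\end{align*}
so that $S=\tau I$, $a=0$, and $g\Pi=0$ initially. Play probes in consecutive blocks, as follows. At the start $t$ of a block, let $k$ index the first burst not yet played. If $\sum_{j\le k}C_j^3\le t^{1/8}$, play that burst. Otherwise, play the library probe associated with $a(t)$.

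Over all bursts begun by time $t$, the total duration and the integrals of $|p|$ and $|p||v|$ are at most $t^{1/8}$. For large $\tau$, we also have $|v|,|\dot v|,|p|\le t^{1/8}$ at all times. Each completed library block adds at least $c_0I$ and at most $cI$ to $S$. Hence, as long as $y$ can be chosen so that $g\Phi(y)=v$,
\begin{align}
c_1tI\preceq S(t)\preceq c_2tI, \label{eq_S}
\end{align}
where $c_1,c_2>0$ do not depend on $\tau$, for $\tau$ large.

\emph{Step 4: Solving for $y$.} Suppose that \eqref{eq_S} holds and that
\begin{align}
|v|,\ |a|,\ \|g\Pi\|<\theta\sqrt t. \label{eq_boot}
\end{align}
By \eqref{eq_split}, there is $c_3>0$ such that, for all small $\theta$, the least singular value of $g\Phi'(0)=gD+al^\T$ is at least $2c_3\sqrt t$. By \eqref{eq_S} and continuity of $\Phi'$, there is a fixed closed ball $\mathcal B$ about the origin on which $\|g\Phi'(y)-g\Phi'(0)\|\le c_3\sqrt t$. For small $\theta$, the map
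\begin{align*}
y\mapsto y-(g\Phi'(0))^{-1}(g\Phi(y)-v)
\end{align*}
is therefore a contraction of $\mathcal B$ with constant $1/2$. Its fixed point is interior to $\mathcal B$, solves $g\Phi(y)=v$, and satisfies
\begin{align}
|y|\le\frac{|a|+|v|}{c_3\sqrt t},\qquad\|(g\Phi'(y))^{-1}\|\le\frac1{c_3\sqrt t}. \label{eq_y}
\end{align}
By the implicit function theorem, $y$ is a $C^1$ function of $(g,v)$. With this choice, $\dot g=-p\,\Phi(y)^*$ is a locally Lipschitz differential equation whose right-hand side is bounded on bounded time intervals. Its solution continues as long as \eqref{eq_boot} holds.

\emph{Step 5: Persistence of \eqref{eq_boot}.} We have $\dot a=-\knl(y,0)p$ and $|y|\le2\theta/c_3$. Fix $\theta$ so small that the integral of $|\knl(y,0)-k_0||p|$ over any library block is at most $c_0k_0/2$. The values $a$ and $a^+$ at the start and end of that block then satisfy $|a^+-a+k_0b|\le c_0k_0/2$. Since $a^\T b\ge c_0|a|$,
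\begin{align}
|a^+|^2\le|a|^2-c_0k_0|a|+c. \label{eq_a}
\end{align}
Thus $|a^+|>|a|$ is possible only when $|a|$ is below a fixed constant. Within a library block, $a$ moves by a bounded amount, and the bursts move it by at most $ct^{1/8}$ in total. Consequently,
\begin{align*}
|a(t)|\le ct^{1/8},\qquad|y(t)|\le ct^{-3/8}.
\end{align*}
The bursts thus change $|a|^2$ by at most $ct^{1/4}$ in total. Summing \eqref{eq_a} shows that the initial values of $|a|$ over the library blocks begun by time $t$ add up to at most $ct$. Hence
\begin{align}
\int_\tau^t|p|(|a|+|v|)\,ds\le ct. \label{eq_sum}
\end{align}

Since $\Pi\Phi(0)=0$ and $\Pi\Phi'(0)=0$, along the solution we have $\|\Pi\Phi(y)\|\le\omega_\tau|y|$, where $\omega_\tau\to0$ as $\tau\to\infty$. By \eqref{eq_y}, \eqref{eq_sum}, and integration by parts,
\begin{align*}
\|g(t)\Pi\|\le\frac{\omega_\tau}{c_3}\int_\tau^t\frac{|p|(|a|+|v|)}{\sqrt s}\,ds\le c\,\omega_\tau\sqrt t.
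\end{align*}
For large $\tau$, therefore, \eqref{eq_boot} holds with $\theta/2$ in place of $\theta$ on the whole interval of existence. The solution is global, and every burst is played. Differentiating $g\Phi(y)=v$ gives $\dot y=(g\Phi'(y))^{-1}(\dot v+\knl(y,y)p)$. Thus $y$ is $C^1$ and
\begin{align}
|y(t)|+|\dot y(t)|\le ct^{-3/8}. \label{eq_small}
\end{align}

\emph{Step 6: The plant input.} Let $\zeta(\tau)=0$ and set
\begin{align*}
\dot\zeta&=Z\zeta+WABK(y-\delta),\\
x&=BK(y-\delta)+R\zeta,\\
u&=K(\dot y-\dot\delta-CAx)-f(y).
\end{align*}
Multiplying by $C$ and by $W$ verifies \eqref{eq_plant}, and $x(\tau)=0$. The noise is assembled from finitely many smooth pieces, so $\dot\delta$ is bounded. As $Z$ is Hurwitz, $x$ and $u$ are bounded. Finally, $\hat x=x-e$ and $\hat f=f-g$ solve \eqref{eq_obs}. The growth of $\hat f$ follows from \eqref{eq_S}, and the bursts make $e$ unbounded.
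\end{proof}

In this construction, the function error develops an ever steeper zero crossing near the origin, so ever smaller motions of the plant suffice to sustain the error. If $\od=0$ and $f=0$, then \eqref{eq_small} shows that $u$ and $x$ tend to zero and can be made uniformly as small as desired. The plant comes to rest while its state estimate is unbounded. The construction does require a large initial function error.

\subsection{Noise of Bounded Amplitude}
Theorem \ref{th_conv} reduces divergence to violating \eqref{eq_pass} on a finite interval. Small but fast noise is enough to do so.

\begin{theorem}\label{th_noise}
Let $\od>0$ and $\od_1=\infty$. The observer diverges for every gate that does not depend on $e$, and for every state gate.
\end{theorem}

\begin{proof}
Otherwise, take $Q$ from Theorem \ref{th_conv}, and let $Y\triangleq\Gamma QK\ne0$.

Suppose first that the gate does not depend on $e$. By the spanning condition, some probe has $\pi\triangleq Y^\T\psi\not\equiv0$. Fix its innovation $\nu$. For any $\delta\in\DD_c$, the input \eqref{eq_inv} produces the same $\nu$, and hence the same $\pi$. Let $t_1\triangleq\inf\{t:\pi(t)\ne0\}$ and $h\in(0,1]$, and let $T$ maximize $|\pi|$ on $[t_1,t_1+h]$. Then $\pi(T)\ne0$, and \eqref{eq_pass} and \eqref{eq_inv} give
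\begin{align*}
\int_{t_1}^T\pi^\T\dot\delta\,dt\le ch\,|\pi(T)|.
\end{align*}
Here $c$ bounds $|\dot\nu-F\nu-H*\nu+F_0\delta+H_0*\delta|$ on $[t_1,t_1+1]$, and can be taken independent of $h$ and $\delta$. Let $\delta$ move monotonically along the segment from $0$ to $\od\,\pi(T)/|\pi(T)|$ during a shrinking interval that ends at $T$. The left-hand side tends to $\od\,|\pi(T)|$, a contradiction when $ch<\od$.

Now let $\psi=\sigma(e)\nu$. Choose $\xi$ with $Y\xi\ne0$, and put $\xi_1\triangleq Y\xi/|Y\xi|$. Let $\varphi\in C_c^\infty(0,1)$ rise monotonically to a value $\varphi_*$, stay there for a while, and fall monotonically to zero. Let $\delta_*\in\DD_c$ equal $-\od\xi_1$ during the rise and $\od\xi_1$ during the fall. Apply \eqref{eq_pass} with $T=h$ and
\begin{align*}
v(t)=h^{-1}\varphi'(t/h)K\xi,\qquad\delta(t)=\delta_*(t/h).
\end{align*}
As $h\to0$, $e(hs)\to\varphi(s)BK\xi$ uniformly on $[0,1]$. The integral in \eqref{eq_pass} tends to
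\begin{align*}
&\int_0^1\sigma(\varphi BK\xi)(\varphi\xi+\delta_*)^\T Y\xi\,\varphi'\,ds\\
&\qquad=-2\od\,|Y\xi|\int_0^{\varphi_*}\sigma(rBK\xi)\,dr.
\end{align*}
This is negative for large $\varphi_*$, again a contradiction.
\end{proof}

Theorem \ref{th_noise} holds however small the noise and however wide the dead-zone. It does not conflict with the guarantees in \cite{peterson,ioannou} for laws with filtered regressors, which are not of the form \eqref{eq_obs}.

\section{Implementable Dead-Zones}\label{sec_impl}
\subsection{The Exact Criterion}
We now bound the noise rate and consider radial gates, which use only measured signals. For unit vectors $\xi\in\RR^m$, define the \emph{margin} and the \emph{noise level}
\begin{align*}
\mu(\xi)&\triangleq-\xi^\T F\xi-\int_0^\infty|H(s)^\T\xi|\,ds,\\
\beta(\xi)&\triangleq\sup\{\xi^\T w(T):\ T>0,\ \delta\in\DD_c\}.
\end{align*}
Noise of arbitrarily small amplitude can attain the rate $\od_1$. Hence
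\begin{align*}
0\le\beta(\xi)-\od_1\le\od\Big(|F_0^\T\xi|+\int_0^\infty|H_0(s)^\T\xi|\,ds\Big).
\end{align*}
Consider the following conditions.
\begin{itemize}
\item[(C1)] $\Gamma$ commutes with $CB$.
\item[(C2)] For some $\kappa\ge0$, the Hermitian part of $F+\widehat H(i\omega)$ is at most $-\kappa I$ for all $\omega\in\RR$.
\item[(C3)] $d\,\mu(\xi)\ge\beta(\xi)$ for all unit vectors $\xi$.
\end{itemize}

\begin{theorem}\label{th_exact}
Let $\od_1<\infty$, and consider a radial gate of width $d$.
\begin{itemize}
\item[(a)] If (C1)--(C3) hold, then the observer is bounded. If also $\kappa>0$, then
\begin{align*}
\limsup_{t\to\infty}|\nu|\le d,\qquad\limsup_{t\to\infty}|e|\le c\,(d+\od),
\end{align*}
where $c$ depends only on $A$, $B$, $C$, and $L$.
\item[(b)] The observer diverges if (C1) or (C3) fails. It also diverges if (C2) fails and $\rho$ is eventually affine.
\item[(c)] If $CB$ is a multiple of the identity, in particular if $m=1$, then (C1) holds and (C2) holds with $\kappa=\epsilon/2$.
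\end{itemize}
\end{theorem}

\begin{proof}
(a) We first note that, for all $\delta\in\DD$, $|\xi|=1$, and $t>0$,
\begin{align}
\xi^\T(w(t)+\vartheta(t))\le\beta(\xi)+c\exp(-\epsilon t/2), \label{eq_w}
\end{align}
where $c$ depends on $\eta(0)$. To see this, extend $\delta|_{[0,t+1]}$ by linear ramps to a compactly supported function on $\RR$ with the same bounds, mollify, and translate it into $\DD_c$. The value of $w$ at the corresponding time converges as the mollifier shrinks. The ramp at negative times changes $(H_0*\delta)(t)$ by at most $\od\int_t^\infty\|H_0\|\,ds$. This quantity and $\vartheta$ decay at the stated rate.

By (C1), $Q\triangleq\Gamma^{-1}CB$ is symmetric and positive-definite. Consider
\begin{align*}
V\triangleq U(\nu)+\tfrac12\tr(QS),\qquad U(\nu)\triangleq\int_0^{|\nu|}\rho(r)\,dr.
\end{align*}
Since $\nabla U=\psi$, \eqref{eq_g} and \eqref{eq_nu} give
\begin{align*}
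\dot V=\psi^\T(F\nu+H*\nu+w+\vartheta).
\end{align*}

For $r\ge d$, let $s_r$ be the projection of $\nu$ onto the ball of radius $r$, and let $\psi_r\triangleq\nu-s_r$. By convexity, $\lambda\triangleq\rho''$ is a nonnegative measure on $[d,\infty)$, and
\begin{align*}
\psi=\int\psi_r\,d\lambda(r),\qquad\rho(|\nu|)=\int|\psi_r|\,d\lambda(r),
\end{align*}
while $2U(\nu)=\int|\psi_r|^2d\lambda(r)$. Applying Plancherel's theorem and (C2) to $\psi_r$ truncated at $T$, we get
\begin{align}
\int_0^T\psi_r^\T(F\psi_r+H*\psi_r)\,dt\le-\kappa\int_0^T|\psi_r|^2dt. \label{eq_L2}
\end{align}
At a time when $\psi_r\ne0$, let $\xi\triangleq\nu/|\nu|$. Then $s_r=r\xi$ at that time, and $|s_r|\le r$ at all times. Condition (C3) implies $\mu\ge0$, and hence $r\mu(\xi)\ge\beta(\xi)$. With \eqref{eq_w}, this yields
\begin{align}
&\psi_r^\T(Fs_r+H*s_r+w+\vartheta)\nonumber\\
&\quad\le|\psi_r|\big(-r\mu(\xi)+\beta(\xi)+c\exp(-\epsilon t/2)\big)\nonumber\\
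&\quad\le c\exp(-\epsilon t/2)\,|\psi_r|. \label{eq_Linf}
\end{align}
Add \eqref{eq_L2} to the time integral of \eqref{eq_Linf}, and integrate against $\lambda$. Since $\rho$ is eventually polynomial, $\rho(|\nu|)\le c(1+V)$. Therefore
\begin{align*}
&V(T)+2\kappa\int_0^TU(\nu)\,dt\\
&\qquad\le V(0)+c\int_0^T\exp(-\epsilon t/2)(1+V)\,dt.
\end{align*}

By Gronwall's inequality, $V$ is bounded. Thus $\nu$ and $g$ are bounded, and so is $e$, by \eqref{eq_eta}. The plant is forward complete because $f$ is bounded, so the solution is global. Moreover, $v$ is bounded, and hence so is $\dot\nu$. If $\kappa>0$, then $U(\nu)$ is integrable, and Barbalat's lemma gives $U(\nu)\to0$. This proves the limit bound on $\nu$, and the bound on $e$ follows from \eqref{eq_eta}.

(b) Suppose that the observer does not diverge. Take $Q$ from Theorem \ref{th_conv}, and let $Y\triangleq\Gamma QK\ne0$. By \eqref{eq_inv},
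\begin{align}
\int_0^T\psi(\nu)^\T Y(\dot\nu-F\nu-H*\nu-w)\,dt\ge0 \label{eq_test}
\end{align}
for all $T>0$, $\delta\in\DD_c$, and smooth $\nu$ vanishing near $t=0$.

Take $\delta=0$, and let $\nu$ traverse a fixed smooth path from the origin in a time $T\to0$. It follows that the line integral of the field $Y^\T\psi$ along every such path is nonnegative. Loops can be traversed in both directions, so this field is a gradient.

Let $\gamma(r)\triangleq\rho(r)/r$. For large $r$, $\gamma$ is smooth and positive, and $\gamma'>0$ because $\rho'(r)\ge\rho(r)/(r-d)$. The Jacobian of the field at $r\xi$ is
\begin{align*}
Y^\T\big(\gamma(r)I+r\gamma'(r)\xi\xi^\T\big),
\end{align*}
and it is symmetric for every unit vector $\xi$. Averaging over $\xi$ shows that $Y$ is symmetric. Then $Y\xi\xi^\T$ is symmetric for every $\xi$, so $Y=c_*I$ for some $c_*\ne0$. A radial path shows that $c_*>0$. Hence $\Gamma^{-1}CB=Q/c_*$ is symmetric, which is (C1).

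For compactly supported $\nu$, we have $\int\psi^\T\dot\nu\,dt=0$. Thus \eqref{eq_test} becomes
\begin{align}
\int_0^\infty\psi(\nu)^\T(F\nu+H*\nu+w)\,dt\le0. \label{eq_test2}
\end{align}
Suppose that $d\mu(\xi)<\beta(\xi)$. Choose $\delta$ and $T$ so that $\xi^\T w(T)$ is close to $\beta(\xi)$. By delaying $\delta$, we can take $T$ as large as desired. Choose $\nu_0\in C_c^\infty(0,\infty)$ with $|\nu_0|\le d$ and $\nu_0=d\xi$ near $T$, such that $\nu_0(T-s)$ approximates
\begin{align*}
d\,H(s)^\T\xi/|H(s)^\T\xi|
\end{align*}
in $L^1(0,T)$, with $0/0$ read as $0$. Then $\xi^\T(F\nu_0+H*\nu_0+w)$ is close to $\beta(\xi)-d\mu(\xi)$ at $T$, and hence positive near $T$.

Let $\nu=\nu_0+\varphi\xi$, where $\varphi\ge0$ is a small nonzero bump supported near $T$. Then $\psi(\nu)=\rho(d+\varphi)\xi$ at all times. The integral in \eqref{eq_test2} is therefore positive. This contradiction proves (C3).

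Finally, let $\rho$ be eventually affine. Set $\delta=0$, replace $\nu$ by $j\nu$ in \eqref{eq_test2}, divide by $j^2$, and let $j\to\infty$. We obtain $\int\nu^\T(F\nu+H*\nu)\,dt\le0$ for all test functions $\nu$. Testing with sinusoids multiplied by slowly varying bumps gives (C2) with $\kappa=0$.

(c) Condition (C1) is immediate. For $z\in\mathbb C^m$, put $\eta=(i\omega I-Z)^{-1}WA_eBKz$ and $e=BKz+R\eta$. Then $CA_ee=(F+\widehat H(i\omega))z$ and $WA_ee=i\omega\eta$. Hence
\begin{align*}
\operatorname{Re}\,z^*K(F+\widehat H(i\omega))z=\operatorname{Re}\,e^*PA_ee\le-\tfrac\epsilon2z^*Kz.
\end{align*}
Since $K$ is a positive multiple of the identity, (C2) follows.
\end{proof}

Theorem \ref{th_exact} is a complete dichotomy for eventually affine profiles, and for all radial gates when $CB$ is a multiple of the identity. Suppose that (C1) and (C2) hold. Without noise, every width works if $\min\mu\ge0$, and none works otherwise. With noise, no width works unless $\min\mu>0$. In that case, the observer is bounded exactly when
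\begin{align}
d\ge d^\star\triangleq\sup_{|\xi|=1}\frac{\beta(\xi)}{\mu(\xi)}. \label{eq_dstar}
\end{align}

The conditions can always be met by design. Take $\Gamma=I$ and $L=(A+\ell I)BK$ with $\ell>0$. This is the zero-cancelling gain familiar from adaptive observer forms \cite{marino}. Assumption \ref{as_spr} holds for it with $C^\T KC+cW^\T W$ in place of $P$, for large $c$. It gives $F=-\ell I$ and $H=0$, so $d^\star=\sup\beta/\ell$, where $\beta$ does not depend on $L$.

\subsection{Finitely Many Centers}
Let $\sH_N$ be the span of the kernels at $N$ centers, and let $\Pi_N$ be the orthogonal projection onto it, applied componentwise on $\vH$. The finite-dimensional law is
\begin{align}
\partial_t\hat f_N=\Gamma\psi\,(\Pi_N\Phi(y))^*,\qquad\hat f_N(0)\in\sH_N^m. \label{eq_finite}
\end{align}
Let $\varepsilon_N\triangleq\sup_y|(f-\Pi_Nf)(y)|$, which can be estimated by the power function as in \cite{niu}.

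\begin{corollary}\label{cor}
Consider the observer with the law \eqref{eq_finite}.
\begin{itemize}
\item[(a)] For a radial gate and $\od_1<\infty$, the conclusions of Theorem \ref{th_exact}(a) hold for a given $f$ if (C1) and (C2) hold and
\begin{align*}
d\,\mu(\xi)\ge\beta(\xi)+\varepsilon_N|CB\xi|\quad\text{for all }|\xi|=1.
\end{align*}
\item[(b)] If $h\mapsto(h(0),\nabla h(0))$ maps $\sH_N$ onto $\RR^{m+1}$, then Theorems \ref{th_noise} and \ref{th_exact}(b) hold for $f\in\sH_N^m$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), set $g=\Pi_Nf-\hat f_N$. The equations for $S$ and $\eta$ are unchanged, and \eqref{eq_nu} acquires the term $CB(f-\Pi_Nf)(y)$. This adds $\varepsilon_N|CB\xi|$ to the bound \eqref{eq_w}, and the rest of the proof is the same. For (b), $\sH_N$ is a native space with feature map $\Pi_N\Phi$, which satisfies Assumption \ref{as_kernel}.
\end{proof}

For instance, take $n=m=1$, $A=-1$, $B=C=L=1$, $f=0$, and a Gaussian kernel with centers $\pm1$. This plant satisfies the hypotheses of \cite{niu}, which constrain only the noise amplitude. By Corollary \ref{cor}(b), the gate $\sigma_0(|e|)\nu$ admits an unbounded observation error for every $d>0$ and every $\od>0$. The ultimate bound in \cite[Th.~2]{niu} therefore does not hold for all initial estimates.

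\section{Examples}\label{sec_ex}
\subsection{A Dead-Zone That Destabilizes}
Consider the controllable, observable, strictly positive real plant with
\begin{align*}
A=\begin{bmatrix}-1&-2\\2&-1\end{bmatrix},\qquad B=C^\T=\begin{bmatrix}1\\0\end{bmatrix},
\end{align*}
and let $L=\ell B$, $\ell\ge0$. Assumption \ref{as_spr} holds with $P=I$ and $\epsilon=2$. Without noise and without a dead-zone, the derivative of $|e|^2+\|g\|_{\vH}^2/\Gamma$ is at most $-2|e|^2$. Hence $e\to0$ for every $\ell$, by Barbalat's lemma.

Here $F=-1-\ell$, $F_0=-1$, and $H=H_0=-4\exp(-t)$. Thus
\begin{align*}
\mu=\ell-3,\qquad\beta=\od_1+5\od.
\end{align*}
The value of $\beta$ is approached by holding $\delta$ just below $\od$ for a long time and then raising it at the maximal rate. If $\ell<3$, every radial gate makes this convergent observer diverge, even without noise. If $\ell>3$, the observer is bounded exactly when $d\ge(\od_1+5\od)/(\ell-3)$.

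\subsection{Angular Velocity of a Rigid Body}
The angular velocity model used in \cite{niu} is \eqref{eq_plant} with $A=0$, $C=I_3$, and $B=J^{-1}$, where $J$ is the inertia matrix. Let $L=\ell I_3$, $\ell>0$. Then $P=J$, $F=-\ell I_3$, $H=0$, and $w=\dot\delta$. By Theorem \ref{th_exact}, for $\od_1<\infty$, a radial gate gives a bounded observer if and only if
\begin{align*}
\Gamma J=J\Gamma\qquad\text{and}\qquad d\ge\od_1/\ell.
\end{align*}
The required width depends on the rate of the gyroscope noise and not on its amplitude. An adaptive rate matrix that does not commute with the inertia matrix causes divergence even when the whole state is measured exactly.

\section{Conclusion}\label{sec_con}
This paper characterized when the standard continuous dead-zone on the measured output error keeps a passivity-based native space observer bounded. Positive realness must be supplemented by an $L^1$ margin and, for several outputs, by compatibility conditions involving the high-frequency gain. The smallest width is then \eqref{eq_dstar}. Under a bound on the noise amplitude alone, no gate of Definition \ref{def_gate} driven by the innovation prevents divergence.

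One case of Theorem \ref{th_exact} remains open: a superlinear profile with several outputs, when (C1) and (C3) hold but (C2) fails. Discontinuous gates, widths that grow online, and non-diagonal operator-valued kernels are also left for future work.

\end{document}
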